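# Subquadratic Approximation for Cardinality Constrained Interval Subset Sum and Forward Auction Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *cardinality constrained interval subset sum problem* (kISSP), we select between $k_{\min}$ and $k_{\max}$ of $n$ intervals and one integer from each, maximizing the total without exceeding $T$. Kothari, Suri and Zhou gave an approximation scheme with running time $O(nk_{\max}/\varepsilon)$. We give a randomized scheme with running time $\tilde O(n+(1/\varepsilon)^{\max\{\rho,11/6\}+o(1)})$ for arbitrary $k_{\min}$ and $k_{\max}$. Here $\rho$ is the exponent of $(\min,+)$-convolution, and $\tilde O$ hides powers of $\log(nT/\varepsilon)$. The known value $\rho=1.834$ gives $\tilde O(n+1/\varepsilon^{1.835})$. We also give a deterministic scheme that uses $O(n\log n+\varepsilon^{-2}\log(1/\varepsilon))$ arithmetic operations.

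Up to logarithmic factors, both bounds extend to approximately clearing a forward uniform-price auction with interval bids and limits on the number of winners, including the choice of the price. This answers the question of Kothari, Suri and Zhou whether such auctions can be cleared in time subquadratic in $n$.

## 1 Introduction

The *interval subset sum problem* (ISSP) replaces each number of a subset sum instance by an interval $[a_i,b_i]$, from which at most one integer may be taken. Its cardinality constrained version, kISSP, requires the number of intervals used to lie in $[k_{\min},k_{\max}]$. Kothari, Suri and Zhou [15] introduced both problems. They gave a fully polynomial time approximation scheme (FPTAS) for each, with running times $O(n/\varepsilon)$ and $O(nk_{\max}/\varepsilon)$.

Progress on knapsack has since given ISSP a scheme that is near-linear in $n$ plus subquadratic in $1/\varepsilon$. Those algorithms have a single constraint, and recording the cardinality adds a dimension to their tables. We show that, for the maximization problem and the present convolution exponent, the extra constraint costs only a subpolynomial factor. To our knowledge, this is the first scheme for kISSP with running time $\tilde O(n+1/\varepsilon^{c})$ for some $c<2$, even when every interval is a single point.

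### 1.1 Motivations

In a forward uniform-price auction, a seller has $T$ identical units. Each bidder names a unit price and a range of acceptable quantities. All winners pay one common price, which may not exceed any winning bid, and the seller may limit the number of winners from both sides.

At a fixed price, the allocation problem is kISSP. The clearing algorithm of [15] solves one instance per bid and takes $O(n^2k_{\max}/\varepsilon)$ time, or $O(n^2/\varepsilon)$ without cardinality constraints. That paper asks whether the dependence on $n$ can be lowered, for example to $O(n\log n)$. We obtain this dependence for every fixed $\varepsilon$.

### 1.2 Related Work

Kellerer et al. [14] approximate subset sum in time $O(\min\{n/\varepsilon,\ n+\varepsilon^{-2}\log(1/\varepsilon)\})$. Bringmann and Nakos [6] reduce the problem to $(\min,+)$-convolution, which gives randomized time $\tilde O(n+1/\varepsilon^{\rho})$. They also show that a subquadratic scheme implies subquadratic convolution. Alman and Vassilevska Williams [2] proved that $\rho<2$, and an algorithm of Liu gives $\rho=1.834$; we use it as stated by Zhou [18, Lemma 3.9].

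Diao, Liu and Dai [10] reduce the space used in [15]. Their scheme for kISSP takes $O(n\max\{k_{\max}/\varepsilon,\log n\})$ time. They also show that ISSP reduces to knapsack with weights $a_i$ and profits $b_i$. The knapsack scheme of Chen, Lian, Mao and Zhang [8] therefore approximates ISSP in time $\tilde O(n+1/\varepsilon^\rho)$. We do not improve on this for a single unconstrained instance. Our contribution is to reach the same exponent, whenever $\rho\ge 11/6$, with cardinality constraints and with optimization over prices.

For an upper bound on the cardinality, put $z=\min\{k_{\max},1/\varepsilon\}$. Caprara et al. [7] approximate subset sum in time $O(nz/\varepsilon)$, and Li and Lee [16] approximate knapsack in time $\tilde O(n+z^2/\varepsilon^2)$. Our bounds have no such factor. The bound of [15] remains preferable when $nk_{\max}$ is below about $1/\varepsilon^{0.834}$.

We use several known ideas.

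- Closing short gaps in a table is a form of the relaxed dynamic programming of [14].
- Matrix searching [1] is a standard way to process knapsack items of equal weight [3].
- Random splitting of subset sum instances is due to Bringmann [4], and tables are restricted by concentration in [5].
- Letting a table entry decide which items may extend it is the witness propagation of Deng, Mao and Zhong [9]. Jin [13] developed it into *hint sets* for 0-1 knapsack.
- Our halving of multiplicities resembles scaling for separable convex programs [11].

The main new steps are to obtain hints from a sparse graph of optimal pairs, and to schedule the items so that few cardinalities are needed at any moment.

Section 2 gives definitions and reduces the instance to a small kernel. Section 3 gives the deterministic scheme and a test for solutions near $T$. Section 4 gives the subquadratic scheme. Section 5 treats auctions, and Section 6 concludes.

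## 2 Definitions and Preliminaries

We consider only the maximization problem.

**Instance:** Intervals $[a_i,b_i]$ with integers $0<a_i\le b_i$, for $i=1,\dots,n$; a positive integer $T$; and integers $0\le k_{\min}\le k_{\max}\le n$.

**kISSP:** Choose a set $S$ with $k_{\min}\le|S|\le k_{\max}$ and integers $y_i\in[a_i,b_i]$ for $i\in S$, maximizing $\sum y_i$ subject to $\sum y_i\le T$.

We delete items with $a_i>T$ and replace $b_i$ by $\min\{b_i,T\}$. After adding $k_{\max}-k_{\min}$ dummy items $[0,0]$, we may require exactly $k=k_{\max}$ items.

Write $a(S)=\sum_{i\in S}a_i$, and likewise for other quantities. A set $S$ can attain every integer in $I(S)=[a(S),b(S)]$. Thus a $k$-set is feasible if $a(S)\le T$, and its value is then $\min\{T,b(S)\}$. The $k$ smallest $a_i$ decide whether a feasible set exists, and we assume that one does.

A feasible set is *$\varepsilon$-sharp* if its value is at least $\min\{\mathrm{OPT},(1-\varepsilon)T\}$. Such a set is a $(1-\varepsilon)$-approximation, and it is optimal whenever $\mathrm{OPT}\le(1-\varepsilon)T$. This type of guarantee also appears in [14, 10]. We need it for auctions.

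The $(\min,+)$-convolution of two sequences $f,g$ is $h(s)=\min_{i+j=s}(f(i)+g(j))$. Throughout, $\rho\in[1,2]$ is any constant such that it can be computed deterministically, for integer sequences of length $m$, in time $m^\rho$ times a polynomial in $\log m$ and the bit length of the entries. A standard encoding allows infinite entries and returns a minimizing pair for every $s$ [8, Lemma 2.1]. We put
$$\gamma=\max\{\rho,11/6\}.$$
Our main result is that an $\varepsilon$-sharp solution can be found, with high probability, in time $\tilde O(n+(1/\varepsilon)^{\gamma+o(1)})$.

### 2.1 Profiles and a Small Kernel

Let $N=\lceil10/\varepsilon\rceil$ and $\delta=T/N$. For $0\le v\le N$, *bucket* $v$ holds the items with $\lfloor a_i/\delta\rfloor=v$. The *profile* $x$ of a set lists its number of items in each bucket, and $|x|=\sum_v x_v$.

Let $\alpha_v(j)$ be the sum of the $j$ smallest $a_i$ in bucket $v$, and let $\beta_v(j)$ be the sum of the $j$ largest $b_i$ there. Then $\alpha_v$ is convex and $\beta_v$ is concave. Define
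$$I_v(j)=[\alpha_v(j),\beta_v(j)],\qquad I(x)=\sum_v I_v(x_v)=[\alpha(x),\beta(x)].$$
Every set $S$ with profile $x$ satisfies $I(S)\subseteq I(x)$. A profile is *feasible* if $|x|=k$ and $\alpha(x)\le T$. We write $I^Y(x)$ when only the items of a set $Y$ are available.

**Lemma 1.** *From a feasible profile $x$, we can obtain in $O(n\log n+N)$ time a feasible set of value at least $\min\{\beta(x),T-\delta\}$.*

*Proof.* Start with a set attaining $\alpha(x)$. Transform it into a set attaining $\beta(x)$ by single swaps inside buckets. Each swap changes $a(S)$ by less than $\delta$. If all these sets are feasible, return the last. Otherwise return the set just before the first infeasible one; it has $a(S)>T-\delta$. ∎

**Lemma 2 (Kernel).** *In $O(n\log n+N\log N)$ time we can find a set $K$ of $O(N\log N)$ items, an integer $0\le\ell\le5N$, and an interval $E=[e^-,e^+]$ with $0\le e^-\le T$, such that the following holds. Let $x$ be a profile of $K$ with $|x|=\ell$, and obtain $\hat x$ by adding $k-\ell$ to $x_0$. Then $E+I^K(x)\subseteq I(\hat x)$. Moreover, every feasible profile equals $\hat x$ for some $x$ for which these two intervals coincide.*

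*Proof.* A feasible profile has $\sum_v vx_v\le N$. In bucket $v\ge1$ it therefore suffices to keep the $\lfloor N/v\rfloor$ items of smallest $a_i$ and the $\lfloor N/v\rfloor$ items of largest $b_i$.

A feasible profile also has $j_0\le x_0\le j_0+N$, where $j_0=\max\{0,k-N\}$. Order bucket 0 once by increasing $a_i$ and once by decreasing $b_i$. Let $A$ and $B$ be the first $j_0$ items of the two orders. Let $K_0$ contain the next $N$ items of each order, or as many as exist.

The number $d=|A\setminus K_0|-|B\setminus K_0|$ satisfies $|d|\le2N$. If $d>0$, add $d$ further items of $A\setminus B$ to $K_0$. If $d<0$, add $-d$ further items of $B\setminus A$. Now $|K_0|\le4N$, and $A\setminus K_0$ and $B\setminus K_0$ have the same size $q\ge j_0-4N$. Keep $K_0$ from bucket 0, and put
$$\ell=k-q,\qquad E=[\,a(A\setminus K_0),\ b(B\setminus K_0)\,].$$
Since $A$ holds the smallest $a_i$, we have $e^-\le a(B\setminus K_0)\le e^+$. Feasibility gives $e^-\le T$.

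Any $j$ items of $K_0$, together with $A\setminus K_0$ or with $B\setminus K_0$, form $q+j$ items of bucket 0. This proves the inclusion. If $j_0\le q+j\le j_0+N$, the first $q+j$ items of the two orders have exactly these forms, which proves equality. ∎

In the kernel, an $\ell$-set $S\subseteq K$ has the interval $E+I(S)$, and feasibility and value are defined from that interval. Let $\mathrm{OPT}'$ be the kernel optimum. Lemma 2 and the swaps of Lemma 1 give $\mathrm{OPT}'\ge\min\{\mathrm{OPT},T-\delta\}$.

Call a profile $x$ of $K$ *good* if $|x|=\ell$ and $E+I^K(x)$ has left endpoint at most $T$ and right endpoint $z\ge\min\{\mathrm{OPT}',T-10\delta\}$. Lemma 1, applied to $\hat x$, then gives a feasible set of value at least $\min\{z,T-\delta\}$. We conclude:

**Fact 1.** *A good profile yields an $\varepsilon$-sharp solution in $O(n\log n+N)$ time. Its right endpoint $z$ satisfies $\min\{z,T-10\delta\}=\min\{\mathrm{OPT},T-10\delta\}$.*

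It remains to find a good profile.

## 3 Approximation with Interval Tables

We first give a dynamic program whose table holds intervals. It yields a nearly quadratic FPTAS. We then apply it to small pieces of the kernel to search for solutions close to $T$. A *window* is a closed interval of length at least $\delta$.

### 3.1 A Simpler FPTAS

**Lemma 3.** *Let $Y$ be a set of items, let $M\ge2$ be an integer, and let $E$ be an interval with left endpoint in $[0,M\delta]$. With $O(|Y|\log|Y|+M^2\log M)$ arithmetic operations, we can compute lists $\mathcal L_0,\dots,\mathcal L_{5M}$ of disjoint intervals, all with left endpoints in $[0,M\delta]$, such that:*

*(a) If $|x|=c\le 5M$ and $E+I^Y(x)$ has left endpoint at most $M\delta$, then $E+I^Y(x)$ lies in a member of $\mathcal L_c$.*

*(b) Given a window $W$ that meets a member of $\mathcal L_c$, we can find, within the same bound, a profile $x$ with $|x|=c$ such that $W$ meets $E+I^Y(x)$.*

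*Proof.* Start with $\mathcal L_0=\{E\}$ and process the buckets $v=M,M-1,\dots,0$, skipping empty ones. After bucket $v\ge1$, only the lists with $c\le M/v$ are needed. We keep the members of each list more than $\delta$ apart.

To process bucket $v$, we must cover the *candidates* $J+I_v(c-c')$, where $J$ belongs to the old list $\mathcal L_{c'}$. Let $\mu$ be the mean of the $a_i$ in the bucket. Then $j\mu\in I_v(j)$ for every $j$.

Assign $J=[l,r]\in\mathcal L_{c'}$ to the *line* $\lfloor(l-c'\mu)/\delta\rfloor$. There are $O(M)$ lines, since $c'\le M/(v+1)$ and $\mu<(v+1)\delta$. Each line has at most one interval from each list.

Fix a line $s$ and an output index $c$. The candidate coming from $[l,r]\in\mathcal L_{c'}$ on this line contains the point
$$l+(c-c')\mu\ \in\ c\mu+[s\delta,(s+1)\delta).$$
All these candidates thus meet one half-open interval of length $\delta$. We replace them by their convex hull. This fills only gaps shorter than $\delta$.

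On a fixed line, the left endpoints of the hulls form the $(\min,+)$-convolution of the old left endpoints with the convex sequence $\alpha_v$. Matrix searching computes it in time linear in the number of lists [1, 3]. The right endpoints are obtained in the same way from the concave sequence $\beta_v$.

Next, discard hulls whose left endpoint exceeds $M\delta$, and merge hulls of the same list that are at distance at most $\delta$. Grouping left endpoints by $\lfloor l/\delta\rfloor$ and sweeping does this in $O(M)$ time per list. The total cost after sorting $Y$ is $O(M^2+\sum_{v=1}^M M^2/v)$.

Property (a) follows by induction on the buckets. For (b), observe that we fill only open gaps of length at most $\delta$, and no window fits in such a gap. A window $W$ that meets a new list therefore meets some candidate $J+I_v(j)$, which we find by scanning the old lists. Set $x_v=j$ and continue with the window $W-I_v(j)$, which meets $J$. ∎

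Apply Lemma 3 to the kernel with $M=N$, and let $r$ be the largest right endpoint in $\mathcal L_\ell$. By (a), $r\ge\mathrm{OPT}'$. The window $[\min\{r,T-\delta\},T]$ meets that member of the list, so (b) returns a good profile. With Fact 1, this proves our first theorem.

**Theorem 1.** *An $\varepsilon$-sharp solution of kISSP can be computed deterministically with $O(n\log n+\varepsilon^{-2}\log(1/\varepsilon))$ arithmetic operations.*

### 3.2 Testing for Solutions Near the Target

From now on, $N$ exceeds a sufficiently large constant; otherwise we use Section 3.1. In the analysis of the kernel algorithms, *with high probability* means with failure probability at most $N^{-C}$, for a constant $C$ as large as we wish. Put $\tau=T-5\delta$.

**Lemma 4.** *There is a randomized algorithm with running time $\tilde O(N^{11/6})$ that returns either nothing or a good profile. If $E+I(S)$ meets $[\tau-\delta,\tau+\delta]$ for some $\ell$-set $S\subseteq K$, it returns a profile with probability at least $1/3$.*

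*Proof.* Let $g=\lceil N^{1/6}\rceil$. Call an item *large* if $a_i>T/g$, and *small* otherwise. Distribute the large items independently and uniformly among $g^2$ groups, and the small items among $g$ groups.

Suppose $S$ exists. It has fewer than $g$ large items, and they fall in distinct groups with probability at least $1/2$. Put $\Delta=\sqrt N\log N$. By Chernoff bounds, the following hold with high probability, for a suitable $M=\Theta((N/g)\log N)$:

- The part of $S$ in each small group has $a$-sum at most $M\delta$.
- For each $0\le t\le g$, the number of items of $S$ that are large or lie in the first $t$ small groups is within $\Delta$ of $t\ell/g$.

Apply Lemma 3 to every small group, with base interval $\{0\}$. This takes $\tilde O(N^2/g)$ time in total.

We now form *factors*, each offering a choice of pairs (count, interval). The first factor offers only $(0,E)$. A large group offers $(0,\{0\})$ and, for each of its items, $(1,[a_i,b_i])$. A small group offers $(c,J)$ for $J\in\mathcal L_c$ and $|c-\ell/g|\le2\Delta$. Encode an option $(c,J)$ by all the integer pairs $(c,\lfloor yg/\delta\rfloor)$ with $y\in J\cap[0,T]$.

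Compute the sumset of the encoded factors, one factor at a time, by two-dimensional FFT. Always discard second coordinates above $gN$. Add the large groups first, keeping only counts below $g$. After the $t$-th small group, keep only counts within $\Delta$ of $t\ell/g$. The total time is
$$\tilde O\big(N^2/g+g^2\cdot g\cdot gN+g\cdot\Delta\cdot gN\big)=\tilde O(N^{11/6}).$$

In any surviving sum, at most $2g$ factors incur a rounding error, so the total error is at most $2\delta$. If the events above hold, split a point of $(E+I(S))\cap[\tau-\delta,\tau+\delta]$ among the factors. By Lemma 3(a), the final sumset contains a pair $(\ell,s)$ with $|s\delta/g-\tau|\le3\delta$.

If there is no such pair, return nothing. Otherwise backtrack from one. This gives one option per factor, and the sum of their intervals meets $W=[T-10\delta,T]$.

Take the small groups one at a time. Apply Lemma 3(b) to the window obtained by subtracting from $W$ the current intervals of all other factors. Replace the group's interval by that of the returned profile. The sum of the intervals still meets $W$.

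Finally, add these profiles and the profiles of the chosen large items. The result is a profile $x$ of $K$ with $|x|=\ell$. The interval $E+I^K(x)$ contains the sum of the intervals of the parts, so it meets $W$. Hence $x$ is good. ∎

## 4 An Improved FPTAS

If the hypothesis of Lemma 4 fails, the attainable values have a gap around $\tau$. We must then locate the ends of this gap exactly, because the upper end may lie just below or just above $T$. Each end involves only one endpoint of every interval, so we arrive at the following problem.

**Gap problem:** We are given $m=O(N\log N)$ integers $u_i\in[0,T]$, a cardinality $\ell\le5N$, and a number $\theta$. No $\ell$-set has its sum in $[\theta-\delta,\theta+\delta]$. For a prescribed side of $\theta$, find an $\ell$-set whose sum is closest to $\theta$ on that side. We are promised that such a set exists and has sum at most $T$.

### 4.1 A Canonical Optimal Solution

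Give item $i$ the cost $c_i=\pm(2m^2+1)u_i+r_i$, with the plus sign if we seek a sum above $\theta$. The $r_i$ are independent and uniform in $\{1,\dots,2m\}$. By the isolation lemma [17], with probability at least $1/2$ there is a unique cheapest $\ell$-set $S^*$ on the prescribed side. This set solves the gap problem. We fix costs for which this happens.

**Lemma 5 (Exchange).** *Let $X\subseteq S^*$, and let $Z\ne X$ be disjoint from $S^*\setminus X$. If $|Z|=|X|$ and $|u(Z)-u(X)|<2\delta$, then $c(Z)>c(X)$.*

*Proof.* The $\ell$-set $(S^*\setminus X)\cup Z$ differs from $S^*$, and its sum is too close to $u(S^*)$ to lie across the gap. It is therefore more expensive than $S^*$. ∎

In this section, buckets are defined by $\lfloor u_i/\delta\rfloor$, and each is sorted by increasing cost. By Lemma 5, $S^*$ contains a prefix of every bucket. In particular, if it uses a bucket, it contains the first item there, which we call the *leader*.

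The *key* of a set $Z$ is $(|Z|,\lfloor u(Z)/\delta\rfloor)$. To *prune* a family of sets, delete those with sum above $T$ and keep one cheapest set for each key. Lemma 5 gives:

**Fact 2.** *If a family of subsets of $P$ contains $S^*\cap P$, then it still contains $S^*\cap P$ after pruning.*

We also need a sparsity bound. If a set has sum at most $T$ and profile $x$, then for every $\lambda\ge1$,
$$\sum_v\min\{x_v,\lambda\}\le\lambda+2\sqrt{N\lambda}.\tag{1}$$
Indeed, the buckets $v\le\sqrt{N/\lambda}$ contribute at most $\lambda+\sqrt{N\lambda}$. The others hold at most $\sqrt{N\lambda}$ items, since $\sum vx_v\le N$. Taking $\lambda=1$ shows that the set uses $O(\sqrt N)$ buckets.

### 4.2 Finding Hints

We show that a few items of $S^*$ identify about $\sqrt N$ buckets that contain all of $S^*$. This is the only place where general $(\min,+)$-convolution is used.

**Lemma 6.** *There are $L=O(\sqrt{\log N})$ and $\sqrt N\le D\le N^{1/2+o(1)}$ for which the following can be computed in time $\tilde O(N^{\max\{\rho,3/2\}+o(1)})$:*

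- *a set of items $P_0$;*
- *a pruned family $\mathcal F_0$ of subsets of $P_0$, each of size at most $L$;*
- *for every $Z\in\mathcal F_0$, a set $H(Z)$ of at most $D$ buckets.*

*With probability at least $N^{-o(1)}$, the set $Z^*=S^*\cap P_0$ belongs to $\mathcal F_0$, and every bucket used by $S^*$ belongs to $H(Z^*)$.*

*Proof.* Let $\sigma=2^{\lceil\sqrt{\log N}\rceil}$. Divide the bucket indices from $\lceil\sqrt N\rceil$ to $N$ into $L=O(\sqrt{\log N})$ *bands* of the form $[w,\sigma w)$. The set $S^*$ has at most $t=\lceil N/w\rceil$ items in such a band. We proceed in three steps.

First, we build a graph on the leaders of each band by running $\Theta(t\log N)$ trials. In a trial, mark each leader independently with probability $1/(2t+2)$. Form two cost arrays indexed by bucket, one for the marked leaders and one for all leaders of the band. Convolve them. For each index sum, join the minimizing pair by an edge, ignoring loops. The graph has $O(\sigma N\log N)$ edges and takes time $\tilde O(t(\sigma w)^\rho)=\tilde O(\sigma^2N^\rho)$ to build.

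*Claim.* With high probability, the leaders of $S^*$ in each band form a clique.

Let $i\neq j$ be two such leaders. Consider the ordered pairs $(i',j')$ of leaders of the band that have the same index sum as $(i,j)$. Each pair is determined by either of its members. Call $i'\ne i$ *harmful* if $i'=j'$, or $i'\in S^*$, or $j'\in S^*$. At most $2t+1$ leaders are harmful.

If $i'\ne i$ is not harmful, Lemma 5 gives $c_{i'}+c_{j'}>c_i+c_j$. So a trial creates the edge $ij$ whenever it marks $i$ and no harmful leader. This has probability at least $1/(e(2t+2))$, and a union bound over pairs proves the claim.

Second, we choose $P_0$. The *core* consists of the buckets of index below $\lceil\sqrt N\rceil$ and the buckets whose leader has degree above $\sqrt N$. It has $O(L\sigma\sqrt N\log N)$ members. Call the leaders of all other buckets *outer*. For each band, choose $s$ uniformly from $\{0,\dots,\lceil\log_2 N\rceil\}$, and put each outer leader into $P_0$ independently with probability $2^{-s}$.

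A band *succeeds* if $S^*$ has no outer leader in it, or if exactly one of these leaders enters $P_0$. Suppose there are $f\ge1$ of them. The choice $s=\lceil\log_2 f\rceil$ succeeds with probability at least $\frac12(1-1/f)^{f-1}\ge1/(2e)$. Hence all bands succeed with probability $(\log N)^{-O(L)}=N^{-o(1)}$.

Third, we compute $\mathcal F_0$. Start from $\{\emptyset\}$ and take the bands in turn. For each cardinality, convolve the costs of the current sets, indexed by $\lfloor u(Z)/\delta\rfloor$, with the costs of the band's items in $P_0$, indexed by bucket. Add the unions given by the minimizing pairs to the family, and prune once the band is done. This takes $O(L^2)$ convolutions of length $N+1$.

Unions that compete for one output have equal cardinality, and their sums differ by less than $2\delta$. If all bands succeed, Lemma 5 and Fact 2 show by induction that the part of $Z^*$ in the processed bands is always present.

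Let $H(Z)$ consist of the core, the buckets of the members of $Z$, and the buckets of their neighbors. Outer leaders have degree at most $\sqrt N$, so $|H(Z)|\le N^{1/2+o(1)}$. Suppose all bands succeed and the claim holds. If $S^*$ uses a bucket outside the core, then its leader belongs to $Z^*$ or is adjacent to the member of $Z^*$ in its band. So the bucket lies in $H(Z^*)$. ∎

### 4.3 Completing the Solution

Hints alone are not enough, because a table over all cardinalities may have $\Theta(N^2)$ keys. We add the remaining items in an order that lets us predict how many items of $S^*$ have been seen.

**Lemma 7.** *From the output of Lemma 6, we can compute a family of sets in time $\tilde O(N^{11/6+o(1)})$. If the event in Lemma 6 holds, this family contains $S^*$ with high probability.*

*Proof.* Put
$$\kappa=\lceil N^{1/6}\rceil,\qquad R_0=N^{1/4}\log N,\qquad R=(N\kappa)^{1/4}\log N.$$
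Let $h=\lceil C\log N/\log\log N\rceil$ for a large constant $C$.

*Phases.* Let $X_0$ be the set of items outside $P_0$. Obtain $X_{p+1}$ from $X_p$ by keeping, in each bucket, either the items in odd positions or those in even positions, according to an independent fair coin. For a suitable $d=O(\log N)$, the set $X_d$ is empty with high probability. We give up if it is not.

Starting from $\mathcal F_0$, we run phases $p=d-1,\dots,0$. Phase $p$ adds the items of $Y=X_p\setminus X_{p+1}$. The sets present at the start of a phase are its *ancestors*. They form a pruned family, and each ancestor $Z$ satisfies three conditions:

- $Z\subseteq P_0\cup X_{p+1}$ and $Z\cap P_0\in\mathcal F_0$.
- $Z$ contains a prefix of each bucket of $X_{p+1}$ and no other item of $X_{p+1}$.
- $|Z|$ is within $R_0$ of $\ell/2^{p+1}$.

There are thus $O(R_0N)$ ancestors.

Fix an ancestor $Z$ and a bucket $v$ of $X_p$. The items of $Y$ that precede the last item of $Z$ in this bucket are *forced*. Now consider the item immediately after that last item, or the first item of the bucket if $Z$ has none there. It is *doubtful* if it exists, belongs to $Y$, and $v\in H(Z\cap P_0)$. Adding all forced items and any doubtful items to $Z$ gives a prefix in every bucket of $X_p$.

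Items of $Y$ and $X_{p+1}$ alternate within a bucket, and $S^*$ takes a prefix. So for the *true ancestor* $S^*\cap(P_0\cup X_{p+1})$, the set $S^*\cap Y$ consists of all forced items and some doubtful items.

*Steps.* Divide the phase into $\kappa$ *rounds*. For each bucket, choose an independent uniformly random ordering of the rounds, and deal its items of $Y$ cyclically in that order.

The buckets $v<\kappa$ form the *bottom class*. For $w=\kappa,2\kappa,4\kappa,\dots$, the buckets $w\le v<2w$ form *class $w$*. Give each bucket of class $w$ an independent uniform color among $\lceil\min\{w,D\}/\kappa\rceil$ colors. The bottom class has one color.

A *step* consists of the items of $Y$ with a given round, class and color. Class $w$ has at most $2\min\{w,D\}$ steps in the phase, and the bottom class has $\kappa$. Process the rounds in order. Within a round, process the classes by decreasing $w$, with the bottom class last.

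Before the first step, discard every ancestor that has more than $h$ doubtful items in some step. Each set remembers its ancestor. In a step, extend the set by its ancestor's forced items in that step, together with each possible subset of the doubtful items in that step. The at most $2^h$ extensions replace the set. Then prune.

We also restrict cardinalities. Let $\ell_r=(1+r/\kappa)\ell/2^{p+1}$. After a step of class $w$ in round $r$, keep only cardinalities in
$$\big[\,\ell_{r-1}-R,\ \ \ell_{r-1}+N/(w\kappa)+R\,\big].\tag{2}$$
After the bottom step of round $r$, keep only those within $R$ of $\ell_r$. At the end of the phase, keep only those within $R_0$ of $\ell/2^p$. This restores the three conditions.

*Correctness.* At any time, all sets are subsets of the same set $P$ of processed items. By Fact 2, pruning cannot remove $S^*\cap P$. It remains to check the limit $h$ and the cardinality restrictions.

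Let $n_p=|S^*\cap X_p|$, so that $\ell-L\le n_0\le\ell$. Given $X_p$, the difference $n_{p+1}-n_p/2$ is a sum of independent uniform $\pm\frac12$ terms, one for each bucket where $S^*\cap X_p$ has odd size. By (1), there are $O(\sqrt N)$ terms. Apply Hoeffding's inequality [12] and sum the geometrically damped errors. With high probability, for all $p$,
$$|n_p-\ell/2^p|=O\big(N^{1/4}\sqrt{\log N}\big)=o(R_0).\tag{3}$$
This justifies the restriction at the end of each phase. Fix sets $X_p$ satisfying (3).

Let $y_v$ be the number of items of $S^*\cap Y$ in bucket $v$. Every round receives $\lfloor y_v/\kappa\rfloor$ of them. The remaining $y_v\bmod\kappa$ go to rounds sampled uniformly without replacement. By (1), $\sum_v(y_v\bmod\kappa)=O(\sqrt{N\kappa})$.

Hoeffding's bound on the moment generating function also holds for sampling without replacement [12, Theorem 4], and different buckets are independent. Hence, for any fixed sets of rounds and buckets, the number of items of $S^*\cap Y$ in them is within $O((N\kappa)^{1/4}\sqrt{\log N})=o(R)$ of its mean, with high probability.

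Apply this first to rounds $1,\dots,r$ and all buckets. The mean is $(r/\kappa)(n_p-n_{p+1})$. With (3), we get $|S^*\cap P|=\ell_r\pm o(R)$ at the end of round $r$.

Apply it next to round $r$ alone and the buckets $v\ge w$. These buckets hold at most $N/w$ items of $S^*$, so the mean is at most $N/(w\kappa)$. Only these buckets are processed in round $r$ up to a step of class $w$. This justifies (2).

Finally, the true ancestor has at most $\min\{w,D\}$ doubtful items in class $w$, and at most $\kappa$ in the bottom class. They lie in distinct buckets, so they fall independently and uniformly into the steps of their class. The expected number in a step is at most 1, and the probability of more than $h$ is at most $1/h!$. A union bound over all steps and phases shows that $S^*$ reaches the final family with high probability.

*Running time.* Store an ancestor by its part in $P_0$ and its $O(\sqrt N)$ nonzero prefix lengths $x_v$. At the start of a phase, we compute for each ancestor and each step the number, sum and cost of the forced items, and the list of doubtful items.

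Bucket $v$ has at most $x_v$ forced items, and they fall into at most $\min\{x_v,\kappa\}$ steps. In each of these steps they form a prefix of the bucket's items in that step, so precomputed prefix sums give their totals. By (1), one ancestor takes $\tilde O(\sqrt{N\kappa}+D)$ time. All ancestors together take
$$\tilde O\big(R_0N(\sqrt{N\kappa}+D)\big)=\tilde O(N^{1/4+1+7/12})=\tilde O(N^{11/6}).$$

During the phase, store a set by its cardinality, sum and cost, with pointers to its ancestor and its predecessor and a record of the last choice made. One extension then takes $\tilde O(1)$ time, and pruning is done by sorting.

The family entering a step of class $w$ has $O((R+N/(w\kappa))N)$ members. The family entering a bottom step has $O((R+N/\kappa^2)N)$ members. Up to the factor $2^h=N^{o(1)}$ and logarithms, the steps of a phase therefore cost
$$\sum_w\min\{w,D\}\Big(R+\frac N{w\kappa}\Big)N+\kappa\Big(R+\frac N{\kappa^2}\Big)N=\tilde O\Big(DRN+\frac{N^2}{\kappa}\Big).$$
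Here $DRN\le N^{43/24+o(1)}$ and $N^2/\kappa\le N^{11/6}$.

At the end of a phase, following pointers recovers the prefix lengths of the $O(R_0N)$ survivors in $\tilde O(D)$ time each. There are $O(\log N)$ phases, so the time bound follows. ∎

To solve the gap problem, repeat the choice of costs and the algorithms of Lemmas 6 and 7 independently $N^{o(1)}$ times. Return the best $\ell$-set found on the prescribed side. This succeeds with probability at least $2/3$. It takes time $\tilde O(N^{\gamma+o(1)})$ whether or not the promises hold.

We now return to the kernel and run three algorithms:

1. The test of Lemma 4.
2. The gap algorithm with $u_i=a_i$ and $\theta=\tau-e^-$, seeking a sum above $\theta$.
3. The gap algorithm with $u_i=b_i$ and $\theta=\tau-e^+$, seeking a sum below $\theta$.

Convert the returned sets to their profiles in the sense of Section 2.1. Among all returned profiles whose interval $E+I^K(x)$ starts at or below $T$, keep one with the largest right endpoint. If any returned profile is good, so is this one.

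If some $\ell$-set has an interval meeting $[\tau-\delta,\tau+\delta]$, the first algorithm returns a good profile with constant probability. Otherwise both gap instances have the required gap. Let $S^\circ$ be an optimal set of the kernel. Its interval lies entirely on one side of $\tau$.

If it lies above $\tau$, then with constant probability the second algorithm finds a set $S$ with
$$\tau<e^-+a(S)\le e^-+a(S^\circ)\le T.$$
If it lies below $\tau$, then with constant probability the third algorithm finds a set $S$ with
$$\mathrm{OPT}'=e^++b(S^\circ)\le e^++b(S)<\tau.$$
In both cases the profile of $S$ is good. We repeat the procedure $O(\log(n/\varepsilon))$ times and apply Fact 1. If no feasible profile is found, we output the $k$ items of smallest $a_i$. This proves our main theorem.

**Theorem 2.** *For arbitrary $k_{\min}$ and $k_{\max}$, there is a randomized algorithm for kISSP with running time*
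$$\tilde O\big(n+(1/\varepsilon)^{\max\{\rho,\,11/6\}+o(1)}\big).$$
*On a feasible instance its output is always feasible, and it is $\varepsilon$-sharp with probability at least $1-(\varepsilon/n)^C$, for any fixed $C$. With $\rho=1.834$, the time is $\tilde O(n+1/\varepsilon^{1.835})$.*

## 5 Application to Uniform-Price Auction Clearing

Consider a forward auction with bids $(p_i,[a_i,b_i])$. We count an arithmetic operation on prices as one step. Let $V(p)$ be the optimum of kISSP on the bids with $p_i\ge p$, or zero if that instance is infeasible. The function $V$ is nonincreasing, and the seller wants to maximize $pV(p)$. Any price can be raised to the nearest bid price at or above it without changing $V$.

The idea is to make many coarse evaluations of $V$ and only a few precise ones. For $\eta=2^{-t}$, an *$\eta$-query* at price $p$ returns $\min\{V(p),(1-\eta)T\}$. By Fact 1, a good profile for $N=10/\eta$ answers it.

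To answer a batch of $\eta$-queries, start with the dummy items and insert the bids by decreasing price. Keep each bucket in two balanced search trees, one for each order in Lemma 2, with subtree sizes and sums. In bucket 0, let each subtree also store its last item in the other order. We can then list items of $A\setminus B$ or $B\setminus A$ in $O(\log n)$ time each, and Lemma 2 needs only $O(N)$ of them. One more tree, over all items, tests feasibility.

The insertions cost $O(n\log n)$ per batch. Each query extracts its kernel in $O(N\log(nN))$ time and then runs a kernel algorithm.

Assume that $\varepsilon=2^{-s}$. First make a $\frac12$-query at every bid price, which takes $O(n\log n)$ time in all. If $V$ is below $T/2$ at every bid price, we know all its values exactly and take the best price.

Otherwise, let $q_1$ be the highest bid price with $V(q_1)\ge T/2$. Record the revenues of all higher bid prices, which we know exactly. No price below $q_1/2$ earns more than $q_1$ does. Let
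$$G_1=\{\,q_1(1-j\varepsilon/2):\ 0\le j\le1/\varepsilon\,\}.$$
Rounding a price in $[q_1/2,q_1]$ down to $G_1$ does not decrease $V$, so it preserves a $1-\varepsilon$ fraction of the revenue.

For $t=1,\dots,s-1$, query all prices of $G_t$ with $\eta=2^{-t-1}$, and record the revenues of those with $V(p)<(1-\eta)T$. These revenues are exact. If this accounts for all of $G_t$, stop. Otherwise let $q_{t+1}$ be the highest price in $G_t$ with $V(q_{t+1})\ge(1-\eta)T$, and put
$$G_{t+1}=G_t\cap[(1-\eta)q_{t+1},\ q_{t+1}].$$
The prices removed above $q_{t+1}$ have been recorded. Those removed below it earn less than $q_{t+1}$, even if they sell all $T$ units. Thus a best price of $G_1$ is always either recorded or still present.

If we reach $G_s$, record the revenue $(1-\varepsilon)q_sT$ for $q_s$. This much is attainable, and no price in $G_s$ earns more than $q_sT$.

Choose the price with the largest recorded revenue, and compute an $\varepsilon$-sharp allocation for it. This allocation earns at least the recorded revenue, which is at least $(1-\varepsilon)^2$ times the optimum.

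There are $O(\log(1/\varepsilon))$ batches, and $|G_t|=O(2^{-t}/\varepsilon)$. If the kernel algorithm takes time $\tilde O(N^c)$ for a constant $c>1$, the queries on the sets $G_t$ together take
$$\sum_{t<s}\tilde O\big(2^{-t}\varepsilon^{-1}\cdot2^{tc}\big)=\tilde O(1/\varepsilon^c).$$
In the randomized case, $O(\log(n/\varepsilon))$ repetitions per query make all answers correct with high probability. Rescaling $\varepsilon$ gives the following.

**Corollary 1.** *Consider a forward uniform-price auction with $n$ interval bids and arbitrary lower and upper limits on the number of winners. If it is feasible, a price and an allocation earning at least $1-\varepsilon$ times the optimal revenue can be computed*

*(a) deterministically, with $O\big((n\log n+1/\varepsilon^2)\log(1/\varepsilon)\big)$ arithmetic operations;*

*(b) with probability at least $1-(\varepsilon/n)^C$ for any fixed $C$, in time $\tilde O\big(n+(1/\varepsilon)^{\max\{\rho,11/6\}+o(1)}\big)$.*

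## 6 Concluding Remarks

With $\rho=1.834$, our randomized schemes for kISSP and for forward auction clearing match, up to a subpolynomial factor, the $\tilde O(n+1/\varepsilon^\rho)$ bound known for plain subset sum.

Three questions remain. The exponent $11/6$ arises separately in Lemmas 4 and 7, and both would need improvement to benefit from a convolution exponent below $11/6$. Our subquadratic scheme is randomized, and we do not know a deterministic one. Finally, we have not treated the minimization problem or the procurement auctions of [15], where the intervals change with the price.
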